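# The State-Constrained Arbitrarily Varying Wiretap Channel without Common Randomness: Secrecy Capacity for Identifiable Constraints, and a Counterexample Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite arbitrarily varying wiretap channel is studied when the legitimate users share no randomness and the type of the state sequence is confined to an arbitrarily small neighbourhood of a closed convex set. A single-letter formula for the strong secrecy capacity is proved when the constraint is identifiable from the main channel. This covers every such constraint if the distinct transition matrices of the main channel are linearly independent, and hence if the receiver knows the states. The formula also holds when the main channel is more capable than the wiretap channel. It involves symmetrizability only through the distribution of the physical input, and not through the prefix channel. Without either hypothesis, single-letter bounds and a necessary and sufficient condition for positive capacity are given. The formula itself is false in general. In an explicit example, no input distribution can be symmetrized within the jammer's budget, yet the secrecy capacity falls from at least 0.5 bit to at most 0.4 bit when common randomness is removed.

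## I. Introduction

The capacity of an arbitrarily varying channel (AVC) depends on whether the transmitter and receiver have common randomness (CR). With unconstrained states, removing CR either costs nothing or makes the capacity zero [2]. With constrained states, intermediate values occur. Csiszár and Narayan [3] showed that the transmitter must then avoid the input distributions that the jammer can symmetrize within its budget.

The arbitrarily varying wiretap channel (AVWC) adds an eavesdropper who knows the states. A code with CR is called *random*, and a code with only private encoder randomness is called *stochastic*. Extending [4], He and Luo [1] proved that random codes achieve

$$\max_U\Big[\min_q I(U;Y_q)-\max_s I(U;Z_s)\Big],\tag{1}$$

and that stochastic codes do so if the main AVC has positive capacity without CR. They also treated channel states known at the receiver (AVWC-CSR), and proved converses under less noisy assumptions. Their results for constrained states concern only random codes and exclude the AVWC-CSR. Multi-letter formulas for the unconstrained model appear in [5], [6]; see [7] for a recent account.

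For constrained states and random codes, Janda et al. [8] gave a multi-letter formula. Goldfeld, Cuff and Permuter [9] gave single-letter bounds for convex constraints, which meet when the constraint is a single type. They asked for the condition that decides whether CR increases the secrecy capacity under constraints, and for the corresponding threshold. The closest earlier work is that of Chen, He, Ying and Luo [10]. Under input and state costs, they gave lower bounds for stochastic codes, including a superposition bound, and found the capacity of severely less noisy channels.

The obstacle in general is the prefix channel $U\to X$. The direct part needs the channel from $U$ to be non-symmetrizable, whereas the classical attack symmetrizes the channel from $X$. This paper obtains the following results for closed convex state constraints. Input constraints are not considered.

- **Capacity.** The two requirements are reconciled when the constraint is identifiable (Definition 2) or the main channel is more capable. This determines the secrecy capacity of stochastic codes (Theorem 5). The unconstrained AVWC and the constrained AVWC-CSR are special cases, and the capacity can be strictly larger than (1).
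- **Threshold.** For every channel, positivity of this capacity is characterized (Corollary 6).
- **Counterexample.** Without either hypothesis, CR can increase the secrecy capacity even though no input distribution is symmetrizable within the constraint (Theorem 7).

Two ideas are used beyond standard tools. First, a small fraction of auxiliary letters, called pilots, bypass the prefix channel. They force every symmetrizer of the prefixed channel to come from one of the physical channel. Second, a jamming strategy with memory reproduces a weak signal of sufficiently high entropy at a lower cost than any memoryless symmetrizer.

Section II gives preliminaries and Section III states the main results. Section IV contains the basic lemmas and Section V the proofs. Section VI treats special cases, and Section VII concludes.

## II. Preliminaries

All alphabets are finite, logarithms are binary, $h$ is the binary entropy, and $\|\cdot\|$ is the $\ell_1$ norm. The set of distributions on $\mathcal S$ is $\mathcal P(\mathcal S)$. An AVWC consists of main matrices $W_s(y|x)$ and wiretap matrices $V_s(z|x)$, $s\in\mathcal S$. Put $W_q=\sum_sq(s)W_s$, and let $Y_q$ and $Z_s$ denote the outputs of $W_q$ and $V_s$. The mutual information of a channel $W$ with input distribution $\pi$ is $I(\pi,W)$.

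Throughout, $\mathfrak P\subseteq\mathcal P(\mathcal S)$ is nonempty, closed and convex. Its closed $\zeta$-neighbourhood in $\mathcal P(\mathcal S)$ is $\mathfrak P^\zeta$.

### A. Information measures

A *design* is a joint distribution $P$ of finite random variables $(T,U,X)$. The channel outputs depend on these only through $X$. Define

$$f(P,q,r)=I(U;Y_q|T)-\sum_s r(s)I(U;Z_s|T),$$

$$R(P)=\min_{q,r\in\mathfrak P}f(P,q,r),\qquad C(p)=\sup_{P:\,P_X=p}R(P).$$

A *mixture* of designs selects one of them at random and records the selection in $T$. The function $f$ is affine under mixtures.

**Lemma 1.** *The function $f$ is convex in $(q,r)$, with a modulus of continuity in $(q,r)$ that does not depend on $P$. The function $C$ is nonnegative and continuous, and*

$$C(p)=\min_{q,r\in\mathfrak P}\ \max_{P:\,P_X=p}f(P,q,r),\tag{2}$$

*where $|\mathcal T|,|\mathcal U|\le|\mathcal X|$ suffices. Moreover,*

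$$\max_pC(p)=\min_{q,r\in\mathfrak P}\ \max_{P_{UX}}\Big[I(U;Y_q)-\sum_sr(s)I(U;Z_s)\Big].\tag{3}$$

*Proof.* Mutual information is convex in the channel, which gives convexity. With $\psi(p)=H(pW_q)-\sum_sr(s)H(pV_s)$,

$$f=E\psi(P_{X|T})-E\psi(P_{X|TU}).$$

This gives the uniform modulus. For fixed $(q,r)$, the support lemma [12] gives the cardinality bounds: apply it to $U$ for each value of $T$, and then to $T$.

Since $f$ is affine under mixtures and convex and continuous on the compact set $\mathfrak P^2$, Fan's minimax theorem [13] gives (2). The same theorem applied to all designs gives (3), because a constant $T$ is optimal for fixed $(q,r)$ when $P_X$ is free.

By (2), $C$ is concave and upper semicontinuous on a simplex, hence continuous [16, Theorem 10.2]. A constant $U$ shows that $C\ge0$. ∎

### B. Symmetrizability

A *symmetrizer* of the main AVC is a map $\sigma:\mathcal X\to\mathcal P(\mathcal S)$ such that

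$$W_{\sigma(x')}(\cdot|x)=W_{\sigma(x)}(\cdot|x')\quad\text{for all }x,x'.\tag{4}$$

Let $\Sigma$ be the compact, possibly empty, set of symmetrizers. Write $p\sigma=\sum_xp(x)\sigma(x)$, and put

$$\mathcal N=\{p\in\mathcal P(\mathcal X):\ p\sigma\notin\mathfrak P\text{ for all }\sigma\in\Sigma\}.$$

**Definition 1.** For a design $P$, let $\bar U=(T,U)$. Consider the maps $\tau$ from the support of $\bar U$ to $\mathcal P(\mathcal S)$ for which some $\sigma\in\Sigma$ satisfies the matrix identities

$$W_{\tau(\bar u)}=\sum_xP(x|\bar u)W_{\sigma(x)}\quad\text{for all }\bar u.\tag{5}$$

Let $\mathcal Q(P)$ be the compact set of their averages $E\tau(\bar U)$. The design is *safe* if $\mathcal Q(P)\cap\mathfrak P=\emptyset$.

**Definition 2.** Group the states into classes with equal main matrices. The constraint $\mathfrak P$ is *identifiable* if, whenever $q\in\mathfrak P$ and $W_{q'}=W_q$, some $q''\in\mathfrak P$ gives every class the same mass as $q'$.

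Every $\mathfrak P$ is identifiable if the distinct main matrices are linearly independent. This includes additive channels $Y=X+S$, and almost all main AVCs with $|\mathcal S|\le|\mathcal X|(|\mathcal Y|-1)+1$. For an arbitrary main AVC, every constraint that depends on $q$ only through $W_q$ is identifiable. In particular, $\mathcal P(\mathcal S)$ is.

**Lemma 2.** *Let $p\in\mathcal N$.*

*(a) A design with $P_X=p$ is safe if $X$ is a function of $\bar U$.*

*(b) Every design with $P_X=p$ is safe if $\mathfrak P$ is identifiable.*

*(c) Mix the design $T=U=X\sim p$ with any fixed design, using weights $1-\eta$ and $\eta$. The result is safe for small $\eta$.*

*Proof.* Let $(\sigma,\tau)$ satisfy (5).

(a) Set $\sigma'(x)=E[\tau(\bar U)|X=x]$ if $p(x)>0$, and $\sigma'(x)=\sigma(x)$ otherwise. Then $W_{\sigma'(x)}=W_{\sigma(x)}$, so $\sigma'\in\Sigma$. Hence $E\tau(\bar U)=p\sigma'\notin\mathfrak P$.

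(b) Suppose $q=E\tau(\bar U)\in\mathfrak P$. By (5), $W_q=W_{p\sigma}$, so some $q''\in\mathfrak P$ has the class masses of $p\sigma$. Within each class of positive $q''$-mass, redistribute the mass of $\sigma(x)$ proportionally to $q''$. The resulting $\sigma'$ is a symmetrizer with $p\sigma'=q''$, a contradiction.

(c) Apply the argument of (a) to the first component. It shows that $E\tau(\bar U)$ lies within $2\eta$ of the compact set $\{p\sigma:\sigma\in\Sigma\}$, which is disjoint from $\mathfrak P$. ∎

### C. A known result on AVC codebooks

**Lemma 3** ([3, Lemma 3]). *Let $\epsilon>0$, $n\ge n_0(\epsilon)$ and $L'=2^{nR'}\ge2^{n\epsilon}$. For every type there are codewords $\mathbf a_1,\dots,\mathbf a_{L'}$ of that type such that the following hold for all sequences $\mathbf a,\mathbf s$ and all joint types $P_{AA'S}$.*

1. *At most $2^{n(|R'-I(A';A,S)|^++\epsilon)}$ indices $j$ give $(\mathbf a,\mathbf a_j,\mathbf s)$ this joint type.*
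2. *If $I(A;S)>\epsilon$, at most a fraction $2^{-n\epsilon/2}$ of the indices $i$ give $(\mathbf a_i,\mathbf s)$ the type $P_{AS}$.*
3. *If $I(A;A',S)>|R'-I(A';S)|^++\epsilon$, at most a fraction $2^{-n\epsilon/2}$ of the indices $i$ give $(\mathbf a_i,\mathbf a_j,\mathbf s)$ this joint type for some $j\ne i$.*

## III. Communication Model and Main Results

### A. The definitions

The message $M$ is uniform on $[1:L]$. In a random code, the encoder, decoder and eavesdropper observe a finite random variable $G$ independent of $M$. The encoder draws $X^N$ from a distribution depending on $(M,G)$, and the decoder is a function of $(Y^N,G)$. In a stochastic code, $G$ is constant. Under a state sequence $s^N$, the channels are $\prod_iW_{s_i}$ and $\prod_iV_{s_i}$.

**Definition 3.** A rate $R$ is *achievable against* $\mathfrak Q\subseteq\mathcal P(\mathcal S)$ if there are codes with $\liminf N^{-1}\log L\ge R$ whose maximal error probability and leakage $I(M;Z^N|G)$ tend to zero, uniformly over all $s^N$ with type in $\mathfrak Q$. The capacities $C^{SC}(\mathfrak P)$ and $C^{RC}(\mathfrak P)$ are the suprema of the rates achievable against $\mathfrak P^\zeta$ for some $\zeta>0$, by stochastic and random codes respectively.

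A tolerance is needed, as in [9], because $\mathfrak P$ may contain no types. It has no effect when $\mathfrak P=\mathcal P(\mathcal S)$, and Corollary 11 treats cost constraints without it. A supremum over the empty set is taken to be zero.

### B. The capacities

**Theorem 4** (Bounds). *For every AVWC and every nonempty closed convex $\mathfrak P$,*

$$\sup_{P\ \mathrm{safe}}R(P)\ \le\ C^{SC}(\mathfrak P)\ \le\ \sup_{p\in\mathcal N}C(p),\qquad C^{RC}(\mathfrak P)=\max_pC(p).$$

The stochastic codes constructed below have exponentially small error and leakage for every message distribution. The converses use only vanishing average error and leakage $o(N)$.

Call the main channel *more capable* if $I(X;Y_q)\ge\sum_sr(s)I(X;Z_s)$ for all input distributions and all $q,r\in\mathfrak P$. This includes the severely less noisy channels of [1].

**Theorem 5** (Secrecy capacity of stochastic codes). *If $\mathfrak P$ is identifiable, or if the main channel is more capable, then*

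$$C^{SC}(\mathfrak P)=\sup_{p\in\mathcal N}\ \min_{q,r\in\mathfrak P}\ \max_{P_{TUX}:\,P_X=p}\Big[I(U;Y_q|T)-\sum_sr(s)I(U;Z_s|T)\Big],\tag{6}$$

*where $|\mathcal T|,|\mathcal U|\le|\mathcal X|$.*

Thus, under either hypothesis and when $C^{RC}>0$, CR gives no gain exactly when some maximizer of $C$ lies in the closure of $\mathcal N$.

**Corollary 6** (Positivity). *For every AVWC and every nonempty closed convex $\mathfrak P$, $C^{SC}(\mathfrak P)>0$ if and only if $C^{RC}(\mathfrak P)>0$ and $\mathcal N\neq\emptyset$.*

**Theorem 7** (Failure of (6) in general). *There is an AVWC with four inputs, six states and one linear cost constraint such that $\mathcal N=\mathcal P(\mathcal X)$, but*

$$0<C^{SC}(\mathfrak P)\le0.4<0.5\le C^{RC}(\mathfrak P).$$

By [3], CR does not increase the ordinary capacity of this main AVC. The loss is caused by the secrecy requirement.

## IV. Basic Results for Coding and Jamming

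In Lemmas 8 and 9, consider any AVWC, an input distribution $\pi$ of full support, and a nonempty closed convex set $\mathfrak Q$ of state distributions. Assume that no symmetrizer $\tau$ of the main AVC has $\pi\tau\in\mathfrak Q$. Empirical mutual information is denoted by $\hat I$.

**Lemma 8** (Reliability). *Let $0<R'<\min_{q\in\mathfrak Q}I(\pi,W_q)$. For every sufficiently small $\epsilon>0$ and all large $n$, there is a deterministic code with $L'=\lceil2^{nR'}\rceil$ codewords, of a common type tending to $\pi$, with the following property. For every $\mathbf s$ with type in $\mathfrak Q$, both the average error and the fraction of codewords with $\hat I(\mathbf a_i;\mathbf s)>\epsilon$ are at most $2^{-n\epsilon/3}$.*

This extends the coding theorem of [3] from a cost constraint to a convex one. The proof is in the Appendix.

**Lemma 9** (Secrecy). *Let $R_E=\max_{r\in\mathfrak Q}\sum_sr(s)I(\pi,V_s)$. Every positive $R<\min_{q\in\mathfrak Q}I(\pi,W_q)-R_E$ is achievable against $\mathfrak Q$ by stochastic codes.*

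For cost constraints, a bound of this form is in [10]. The proof below uses the soft-covering method of [9], [14].

*Proof.* Choose $\gamma>0$ such that Lemma 8 applies with $R'=R+R_E+4\gamma$. Put $L=\lceil2^{nR}\rceil$ and $J=\lceil2^{n(R_E+3\gamma)}\rceil$. Assign $J$ indices to each message, all drawn independently and uniformly from $[1:L']$. The encoder sends the codeword of a uniformly chosen index of its message. The decoder recovers the index and outputs its owner, if the owner is unique.

Fix a message $m$ and a state sequence $\mathbf s$ with type in $\mathfrak Q$. Condition on the indices of all other messages. The error of $m$ is at most an average of $J$ independent $[0,1]$-valued variables. Each equals one if the index has another owner, and otherwise equals the error probability of that index. Their mean is at most $2^{-n\epsilon/3}+LJ/L'$. By Hoeffding's inequality, the average exceeds its mean by $J^{-1/3}$ with probability at most $\exp(-2J^{1/3})$.

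Let $\nu_m$ be the eavesdropper's output distribution for $m$. Let $\nu=E\nu_m$, which does not depend on $m$, and let $\mu=\prod_i\pi V_{s_i}$. Given a codeword $\mathbf a$, the variable $\log[V(Z^n|\mathbf a,\mathbf s)/\mu(Z^n)]$ is a sum of independent bounded terms, with mean

$$n\sum_{a,s}P_{\mathbf a\mathbf s}(a,s)\,D\big(V_s(\cdot|a)\,\|\,\pi V_s\big).$$

If $\hat I(\mathbf a;\mathbf s)\le\epsilon$, with $\epsilon$ small and $n$ large, this is at most $n(R_E+\gamma)$ by Pinsker's inequality. For a uniformly chosen codeword, the probability $\rho_n$ that the sum exceeds $n(R_E+2\gamma)$ is therefore exponentially small, uniformly in $\mathbf s$.

Split $V(z^n|\mathbf a,\mathbf s)$ at this threshold. Bounding the upper part by its mass and the lower part by its variance gives

$$E\|\nu_m-\nu\|\le2\rho_n+\sum_{z^n}\sqrt{2^{n(R_E+2\gamma)}\mu(z^n)\nu(z^n)/J}\le2\rho_n+2^{-n\gamma/2}.$$

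Changing one index changes $\|\nu_m-\nu\|$ by at most $2/J$. By McDiarmid's inequality, this norm exceeds its mean by $J^{-1/3}$ with probability at most $\exp(-J^{1/3}/2)$.

There are only exponentially many pairs $(m,\mathbf s)$. Some assignment therefore makes all errors and all distances $\|\nu_m-\nu\|$ exponentially small. By the uniform continuity of entropy [12], the leakage is exponentially small for every message distribution. ∎

The next lemma is the tool for Theorem 7. For a random vector $\xi\in[-1,1]^N$, *signs with means $\xi$* are $\pm1$-valued variables drawn independently given $\xi$, with conditional means $\xi_i$. Put $\varphi(m)=1-h((1+m)/2)$. The expansion $(2\ln2)\varphi(m)=\sum_{j\ge1}m^{2j}/(j(2j-1))$ gives

$$m^2\le(2\ln2)\varphi(m)\le m^2+m^4,\qquad\varphi(m)\le m^2.\tag{7}$$

**Lemma 10** (Sparse simulation). *Let $\Theta$ be a finite random variable, let $\Omega^N\in\{\pm1\}^N$ be jointly distributed with it, and let $\lambda=1/k$ for a positive integer $k$. There is a random vector $D^N\in\{-1,0,1\}^N$ such that signs with means $D^N$ and signs with means $\lambda\Omega^N$ have the same joint law with $\Theta$, and*

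$$E|D_i|\le\lambda\sqrt{(2\ln2)\,E\varphi\big(E[\Omega_i|\Theta,\Omega_{\setminus i}]\big)+\lambda}.\tag{8}$$

*Here $\Omega_{\setminus i}$ consists of all coordinates except the $i$th.*

*Proof.* Let $\beta_m$ be the law of a sign with mean $m$. Define a law $\Phi_m$ on $\{-1,0,1\}$ as follows. With probability $1-\lambda$, output $0$. Otherwise, draw $k$ independent samples from $\beta_m$, with average $\hat m$. Then output $\operatorname{sgn}\hat m$ with probability $|\hat m|$, and $0$ with the remaining probability.

The mean of $\Phi_m$ is $\lambda m$, and its mean absolute value is $\lambda E|\hat m|\le\lambda\sqrt{m^2+\lambda}$. By data processing,

$$D(\Phi_m\|\Phi_{m'})\le\lambda k\,D(\beta_m\|\beta_{m'})=D(\beta_m\|\beta_{m'}).\tag{9}$$

For $i=1,\dots,N$ in turn, compute

$$m_i=E[\Omega_i\,|\,\Theta,D^{i-1},\Omega_{i+1}^N],$$

draw $D_i$ from $\Phi_{m_i}$ with fresh randomness, and discard $\Omega_i$.

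The probability of a sign pattern $y^N$ is $\prod_j(1+y_j\xi_j)/2$, which is affine in each $\xi_j$. Given $\Theta$ and the other current coordinates, $D_i$ and $\lambda\Omega_i$ have the same mean. Each replacement therefore preserves the joint law of $\Theta$ and the signs.

Next, a replacement does not make a later coordinate more predictable. Fix $j>i$. Let $\Xi$ be $(\Theta,D^{i-1},\Omega_{i+1}^N)$ with $\Omega_j$ removed, and let $\bar m=E[\Omega_i|\Xi]$. By (9),

$$I(\Omega_j;D_i|\Xi)\le E\,D(\Phi_{m_i}\|\Phi_{\bar m})\le E\,D(\beta_{m_i}\|\beta_{\bar m})=I(\Omega_j;\Omega_i|\Xi).$$

Hence $H(\Omega_j|\Xi,D_i)\ge H(\Omega_j|\Xi,\Omega_i)$. Applying this for $i=1,\dots,j-1$ gives

$$E\varphi(m_j)=1-H(\Omega_j|\Theta,D^{j-1},\Omega_{j+1}^N)\le1-H(\Omega_j|\Theta,\Omega_{\setminus j}).$$

The right side equals $E\varphi(E[\Omega_j|\Theta,\Omega_{\setminus j}])$. Since $E|D_j|\le\lambda\sqrt{Em_j^2+\lambda}$, inequality (7) gives (8). ∎

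Replacing one coordinate at a time is familiar from the tensorization of the less noisy order of [15]. Here the replacement is nonlinear in the posterior and depends on all the other coordinates.

## V. Proofs of the Main Theorems

### A. Direct part of Theorem 4

Fix a safe design $P$ with $R(P)>0$. Step 1 adds pilots. Step 2 holds $T$ constant over blocks and applies Lemma 9.

**Step 1.** Let $P^\eta$ be the mixture of $P$, with weight $1-\eta$, and the design $T=U=X$ with $X$ uniform, with weight $\eta$. The values of $\bar U$ in the second component are the pilots. Note that $f(P^\eta,q,r)=(1-\eta)f(P,q,r)$. Consider the prefixed AVC

$$W'_s(y|\bar u)=\sum_xP^\eta(x|\bar u)W_s(y|x).$$

Let $\tau$ be a symmetrizer of $W'$. Its restriction to the pilots is some $\sigma\in\Sigma$. For any $\bar u$ and any pilot $x'$, the symmetry of $\tau$ and then (4) give

$$W_{\tau(\bar u)}(y|x')=\sum_xP^\eta(x|\bar u)W_{\sigma(x')}(y|x)=\sum_xP^\eta(x|\bar u)W_{\sigma(x)}(y|x').$$

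Every input letter occurs as a pilot, so this is the full matrix identity (5). Consequently, $E\tau(\bar U)$ under $P^\eta$ lies within $2\eta$ of $\mathcal Q(P)$. For all small $\eta,\zeta>0$ it follows that

$$\text{no symmetrizer }\tau\text{ of }W'\text{ has }E\tau(\bar U)\in\mathfrak P^\zeta.\tag{10}$$

**Step 2.** Fix $k$. Draw $T$ from $P^\eta$, and draw $(U_i,X_i)$, $1\le i\le k$, independently from $P^\eta_{UX|T}$. Regard $A=(T,U^k)$ as one input letter of a block AVWC with state set $\mathcal S^k$. Its input distribution $\pi$ is the law of $A$, restricted to its support. Let $\mathfrak Q$ consist of the distributions on $\mathcal S^k$ whose average coordinate marginal lies in $\mathfrak P^\zeta$.

Suppose $\tau$ symmetrizes the block channel and $\pi\tau\in\mathfrak Q$. Let $\tau_i(a)$ be the $i$th marginal of $\tau(a)$. Keeping only the $i$th output gives

$$W'_{\tau_i(a')}(\cdot|t,u_i)=W'_{\tau_i(a)}(\cdot|t',u_i').$$

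Average over independent $a$ and $a'$, conditionally on $(t,u_i)$ and $(t',u'_i)$, and then over $i$. This shows that

$$\bar\tau(\bar u)=\frac1k\sum_iE[\tau_i(A)\,|\,(T,U_i)=\bar u]$$

symmetrizes $W'$. Its average is the average marginal of $\pi\tau$, contradicting (10). So Lemma 9 applies to the block channel.

For a block state distribution with marginals $q_i$ and average $\bar q$, conditional independence and convexity give

$$I(A;Y^k)\ge I(U^k;Y^k|T)\ge\sum_iI(U;Y_{q_i}|T)\ge kI(U;Y_{\bar q}|T).$$

For each fixed $s^k$,

$$I(A;Z^k)\le H(T)+\sum_iI(U;Z_{s_i}|T).$$

Lemma 9 therefore gives every positive rate per letter below

$$(1-\eta)\min_{q,r\in\mathfrak P^\zeta}f(P,q,r)-H(T)/k.\tag{11}$$

For lengths not divisible by $k$, append fixed letters and use the tolerance $\zeta/2$. Letting $k\to\infty$ and then $\eta,\zeta\to0$ gives $C^{SC}\ge R(P)$.

For random codes, [9, Theorem 2] states that rates below $\min_{q\in\mathfrak Q}I(\pi,W_q)-R_E$ are achievable against any closed convex $\mathfrak Q$, with no symmetrizability assumption (see also [1, Section VI-C]). Applied to the block channel, it gives (11) for every design. Hence $C^{RC}\ge\max_pC(p)$. ∎

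### B. Converse part of Theorem 4

Consider codes of positive rate that have vanishing average error and leakage $o(N)$ against $\mathfrak P^\zeta$. By Fano's inequality, $\log L=O(N)$. Let $K$ be the type of $X^N$. Step 1 shows that $\Pr\{K\in\mathcal N\}\to1$ for stochastic codes, using the attack of [3]. Step 2 bounds the rate.

**Step 1.** Cover the complement of $\mathcal N$ by finitely many balls of radius $\zeta/2$ centred in that complement. Fix one ball, with centre $p$, and choose $\sigma\in\Sigma$ with $p\sigma\in\mathfrak P$. Let $\alpha$ be the probability that $K$ lies in the ball, and suppose $\alpha>0$.

The jammer independently draws $(M',X'^N)$ from the law of $(M,X^N)$ conditioned on this event. It then draws each $S_i$ from $\sigma(X_i')$. The state type lies in $\mathfrak P^\zeta$ with probability $1-o(1)$.

Given that $K$ lies in the ball, (4) makes the law of $(M,M',Y^N)$ symmetric in $M$ and $M'$. Also, $M=M'$ has conditional probability at most $1/(\alpha L)$. The conditional probability of correct decoding is thus at most $\frac12(1+\frac1{\alpha L})$. The overall error is at least $\alpha/2-1/(2L)$, so $\alpha\to0$. Summing over the balls proves the claim.

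**Step 2.** Fix $q,r\in\mathfrak P$. Let $Y^N$ be the output of the memoryless channel $W_q$. Let $\tilde Z_i=(S_i,Z_i)$, where the wiretap states are i.i.d. with law $r$. Take $Y^N$ and $\tilde Z^N$ independent given $X^N$.

Sequences drawn i.i.d. from $q$ or $r$ have type in $\mathfrak P^\zeta$ with probability $1-o(1)$. Therefore $H(M|Y^N,G)=o(N)$ and $I(M;\tilde Z^N|G)=o(N)$. Let a subscript $p$ denote conditioning on $K=p$, and define

$$\Delta_{q,r}(p)=[\log L-H_p(M|G)]+H_p(M|Y^N,G)+I_p(M;\tilde Z^N|G)\ge0.$$

Since $H(K)=O(\log N)$, we have $E\Delta_{q,r}(K)=o(N)$. Put $T_i=(G,Y^{i-1},\tilde Z_{i+1}^N)$. The Csiszár–Körner identity [11] gives

$$\begin{aligned}\log L-\Delta_{q,r}(p)&=I_p(M;Y^N|G)-I_p(M;\tilde Z^N|G)\\&=\sum_i\big[I_p(M;Y_i|T_i)-I_p(M;\tilde Z_i|T_i)\big].\end{aligned}$$

Conditioning on $K$ leaves the channels memoryless. With an independent uniform time index $J$, the last sum equals $Nf(P,q,r)$ for the design $T=(J,T_J)$, $U=M$, $X=X_J$. This design has $P_X=p$.

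Now fix a finite net of $\mathfrak P^2$. By Step 1, there are types $p_N\in\mathcal N$ for which the sum of $\Delta_{q,r}(p_N)$ over the net is $o(N)$. Hence

$$\frac1N\log L\le\min_{(q,r)\text{ in the net}}\ \max_{P:\,P_X=p_N}f(P,q,r)+o(1).$$

Let $N\to\infty$ and then refine the net. Lemma 1 gives $C^{SC}\le\sup_{p\in\mathcal N}C(p)$. For random codes, omit Step 1 and allow any $p_N$. ∎

### C. Proofs of Theorem 5 and Corollary 6

If $\mathfrak P$ is identifiable, the bounds of Theorem 4 meet by Lemma 2(b). If the main channel is more capable, replacing $U$ by $X$ increases $f$ by

$$I(X;Y_q|T,U)-\sum_sr(s)I(X;Z_s|T,U)\ge0,$$

so they meet by Lemma 2(a). Formula (2) then gives (6).

In Corollary 6, necessity follows from the upper bound of Theorem 4. For sufficiency, take $p\in\mathcal N$ and a design $P'$ with $R(P')>0$. The safe mixture of Lemma 2(c) has rate $\eta R(P')>0$. ∎

### D. Proof of Theorem 7

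Let $\theta=10^{-6}$. The input is $x=(a,b)\in\{\pm1\}^2$, and the state is $s=(a',d)\in\{\pm1\}\times\{-1,0,1\}$. The constraint is

$$\mathfrak P=\{q:E_q|d|\le0.99\,\theta\}.$$

The channel draws independent signs $e$ and $e'$ with means $\theta b$ and $d$. The receiver observes the *unordered* pair of symbols $O=(a,e)$ and $O'=(a',e')$. The eavesdropper observes $b$ if $a'=1$, and $ab$ if $a'=-1$.

Step 1 checks the single-letter claims. Step 2 shows that a secure code of rate above $0.4$ must randomize its $b$-component. Step 3 turns that randomness into an attack.

**Step 1.** The law of an unordered pair of independent draws from $\mu$ and $\mu'$ determines the polynomial $(\sum_o\mu(o)z_o)(\sum_o\mu'(o)z_o)$. By unique factorization, it determines $\{\mu,\mu'\}$.

Distinct inputs give distinct laws of $O$. So (4) forces the law of $O'$ under $\sigma(x)$ to equal that of $O$ under $x$. In particular $E_{\sigma(x)}d=\theta b$, and hence $E_{\sigma(x)}|d|\ge\theta$. Thus $\mathcal N=\mathcal P(\mathcal X)$.

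Take $a,b$ independent and uniform, $U=a$, and $T$ constant. The eavesdropper's output is independent of $U$ in every state. The receiver can compute $a+a'$, and

$$I(a;a+a')=1-\tfrac12h(\Pr\{a'=1\})\ge\tfrac12.$$

So $C^{RC}\ge0.5$, and $C^{SC}>0$ by Corollary 6.

**Step 2.** Suppose stochastic codes achieve a rate above $0.4$, and write $X_i=(A_i,B_i)$. The constant states $(1,0)$ and $(-1,0)$ are admissible, so $I(M;B^N)$ and $I(M;(AB)^N)$ are $o(N)$. Therefore

$$\log L-o(N)\le I(M;X^N)\le I(M;(AB)^N)+H(B^N)\le H(B^N|M)+o(N).\tag{12}$$

Next let the jammer use $d_i=0$ and i.i.d. uniform $a_i'$. Put $Y_{0,i}=A_i+a_i'$. The sequence $Y_0^N$ reveals $A^N$ exactly on a uniformly random subset $F\subseteq[1:N]$, independent of $(M,X^N)$. Since $F$ and its complement have the same law, $H(A^N|M)\le2H(A_F|M,F)$. Thus

$$I(M;Y_0^N)\le\tfrac N2-\tfrac12H(A^N|M).$$

Compare the channel with the one obtained by setting $\theta=0$. In the latter, $Y$ is independent of $X$ given $Y_0$. The divergence between the two is at most $\varphi(\theta)\le\theta^2$ per letter, so $I(X^N;Y^N|Y_0^N)\le N\theta^2$. Fano's inequality now gives

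$$H(A^N|M)\le N-2\log L+2N\theta^2+o(N).\tag{13}$$

With $\Theta=(M,A^N)$, subtracting (13) from (12) yields

$$H(B^N|\Theta)\ge N(0.2-2\theta^2)-o(N).\tag{14}$$

**Step 3.** Let $t=0.1$ and $\lambda=10^{-5}$, so that $\theta=t\lambda$. Let $\Omega^N$ be signs with means $tB^N$. By (7), $I(B^N;\Omega^N|\Theta)\le Nt^2$. So (14) gives $H(B^N|\Theta,\Omega^N)\ge0.189N$ for large $N$.

Put $\gamma_i=E[B_i|\Theta,\Omega_{\setminus i}]$. The standard bound $h((1+\gamma)/2)\le\sqrt{1-\gamma^2}$ and Jensen's inequality give

$$0.189\le\frac1N\sum_iH(B_i|\Theta,\Omega_{\setminus i})\le\Big(1-\frac1N\sum_iE\gamma_i^2\Big)^{1/2}.$$

Apply Lemma 10. Since $E[\Omega_i|\Theta,\Omega_{\setminus i}]=t\gamma_i$, inequalities (7) and (8) give

$$\frac1N\sum_iE|D_i|\le\theta\sqrt{1-0.189^2+t^2+\lambda/t^2}<0.988\,\theta.\tag{15}$$

The jammer draws an independent copy $(M',A'^N,D'^N)$ of $(M,A^N,D^N)$ and uses the states $(A_i',D_i')$. Given $(M,X^N)$, signs with means $\lambda\Omega^N$ are distributed as signs with means $\theta B^N$. Hence $(M',O'^N)$ has exactly the law $\nu$ of $(M,O^N)$.

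By (15) and Markov's inequality, the state type lies in $\mathfrak P$ with probability $\rho>0.002$. Let the jammer condition on this event. The law $\nu'$ of $(M',O'^N)$ then satisfies $\nu\ge\rho\nu'$.

The error probability is therefore at least $\rho$ times the error in the experiment where $(M,O^N)$ and $(M',O'^N)$ are independent, both with law $\nu'$. In that experiment the output is symmetric in the two pairs, and $\Pr\{M=M'\}\le1/(\rho L)$. The error of the code is thus at least $\rho/2-1/(2L)$, which does not vanish. This contradiction proves $C^{SC}\le0.4$. ∎

## VI. Discussions and Implications

### A. Exact cost constraints

For a cost $c:\mathcal S\to[0,\infty)$, write $c(q)=\sum_sq(s)c(s)$ and $\mathfrak P_\Lambda=\{q:c(q)\le\Lambda\}$. Following [3], let $\Lambda_0(p)=\min_{\sigma\in\Sigma}c(p\sigma)$, with value $\infty$ if $\Sigma=\emptyset$.

**Corollary 11.** *Let the distinct main matrices be linearly independent, and let $\Lambda>\min_sc(s)$. The supremum of the rates achievable by stochastic codes against $\mathfrak P_\Lambda$, with no tolerance, is zero if $\max_p\Lambda_0(p)<\Lambda$. If $\max_p\Lambda_0(p)>\Lambda$, it equals*

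$$\max_{p:\,\Lambda_0(p)\ge\Lambda}C(p),$$

*where $C$ is computed with $\mathfrak P=\mathfrak P_\Lambda$.*

*Proof.* The supremum lies between $C^{SC}(\mathfrak P_\Lambda)$ and $C^{SC}(\mathfrak P_{\Lambda'})$ whenever $\min c<\Lambda'<\Lambda$. Theorem 5 evaluates both, with $\mathcal N=\{\Lambda_0>\Lambda\}$ and $\mathcal N=\{\Lambda_0>\Lambda'\}$ respectively.

Unless it is identically infinite, $\Lambda_0$ is continuous and concave. So $\{\Lambda_0>\Lambda\}$, when nonempty, is dense in $\{\Lambda_0\ge\Lambda\}$. This gives the lower bound.

As $\Lambda'\uparrow\Lambda$, the sets $\mathfrak P_{\Lambda'}$ tend to $\mathfrak P_\Lambda$ in Hausdorff distance. By Lemma 1, the corresponding functions $C$ converge uniformly. Compactness gives the upper bound in both cases. ∎

**Example 1.** Let $Y=X+S$ with $X,S\in\{0,1\}$, and let $\mathfrak P=\{q:\alpha\le q(1)\le\beta\}$. The only symmetrizer sets $S=X'$. For every wiretap AVC, Theorem 5 gives

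$$C^{SC}=\sup_{p(1)\notin[\alpha,\beta]}C(p).$$

When $\alpha=\beta$, CR gives no gain, although the main AVC is symmetrizable.

### B. States known at the receiver

**Corollary 12.** *For every AVWC-CSR and every nonempty closed convex $\mathfrak P$,*

$$C^{SC}=C^{RC}=\min_{q,r\in\mathfrak P}\ \max_{P_{UX}}\sum_s\big[q(s)I(U;Y_s)-r(s)I(U;Z_s)\big].$$

*Proof.* Treat $(Y,S)$ as the main output. The new matrices have disjoint supports, so they are linearly independent. Condition (4) becomes

$$\sigma(s|x')W_s(y|x)=\sigma(s|x)W_s(y|x').$$

Summing over $y$ shows that $\sigma(x)$ is a constant $q$. It follows that $q$ is supported on states whose matrices have identical rows. If such a $q$ lies in $\mathfrak P$, then $C\equiv0$. Otherwise $\mathcal N=\mathcal P(\mathcal X)$. Theorems 4 and 5 and formula (3) finish the proof. ∎

### C. Comparison with (1)

**Example 2.** Let $X=(J,B)\in\{1,2\}\times\{0,1\}$, with unconstrained states $s\in\{1,2\}$. The receiver gets two bits: the $J$th is $B$, and the other is independent and uniform. The eavesdropper sees $J$, and also sees $B$ when $J=s$. There is no symmetrizer. With $X$ uniform, $T=J$ and $U=B$, Theorem 4 gives $C^{SC}\ge1/2$.

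For any $U$, averaging over the two states gives

$$I(U;Y)-\max_sI(U;Z_s)\le\tfrac12I(U;B|J)-I(U;J|Y).$$

Suppose the left side reaches $1/2$. Then $B$ is uniform, independent of $J$, and determined by $(U,J)$, and $I(U;J|Y)=0$. So $Y$ is independent of $J$, and hence so is $(U,Y)$.

Both values of $J$ must occur, since otherwise the eavesdropper sees $X$ in one state. Given $U$, the output $Y$ would then be uniform both on a row and on a column of $\{0,1\}^2$, which is impossible. The maximum in (1) is attained, so it is strictly below the capacity.

## VII. Conclusion

The secrecy capacity of stochastic codes under a closed convex state constraint has been determined when the constraint is identifiable or the main channel is more capable. Its positivity has been characterized for all channels. In general, the jammer can exploit the randomness that secrecy requires, and memoryless symmetrizability no longer decides whether CR helps. The exact capacity in that case is not determined here. Neither is the boundary case $\max_p\Lambda_0(p)=\Lambda$ of Corollary 11.

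## Appendix: Proof of Lemma 8

The argument adapts that of [3]. Take the codewords of Lemma 3, of a type tending to $\pi$, and write $R'$ for the exact rate. Let

$$\mathcal L(\mathbf y)=\{j:\hat I(\mathbf a_j;\mathbf y)>R'+3\epsilon\}.$$

Accept $i\in\mathcal L(\mathbf y)$ if some $\mathbf s$ with type in $\mathfrak Q$ satisfies

$$D\big(P_{\mathbf a_i\mathbf a_j\mathbf s\mathbf y}\,\big\|\,P_{\mathbf a_i}\times P_{\mathbf a_j\mathbf s}\times W\big)\le5\epsilon\quad\text{for all }j\in\mathcal L(\mathbf y)\setminus\{i\}.\tag{16}$$

Here $W$ acts on the letters of $\mathbf a_i$ and $\mathbf s$. The decoder outputs the accepted index.

**Step 1: at most one index is accepted, for small $\epsilon$ and large $n$.** Otherwise, take counterexamples with $\epsilon\to0$ and $n\to\infty$, and pass to limits of the joint types. By Pinsker's inequality and the full support of $\pi$, there are maps $\tau,\tau'$ with $\pi\tau,\pi\tau'\in\mathfrak Q$ and

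$$W_{\tau(a')}(\cdot|a)=W_{\tau'(a)}(\cdot|a')\quad\text{for all }a,a'.$$

Then $(\tau+\tau')/2$ is a symmetrizer. Its average lies in $\mathfrak Q$ by convexity, contrary to the assumption.

**Step 2: the transmitted index is accepted with high probability.** Fix the true $\mathbf s$ and let $i$ be the transmitted index. For $j\ne i$, put

$$u_j=\hat I(\mathbf a_j;\mathbf s),\qquad v_j=\hat I(\mathbf a_j;\mathbf a_i|\mathbf s),\qquad w_j=\hat I(\mathbf a_j;\mathbf y|\mathbf a_i,\mathbf s).$$

By parts 2 and 3 of Lemma 3, all but a fraction $\mathrm{poly}(n)2^{-n\epsilon/2}$ of the indices $i$ satisfy

$$\hat I(\mathbf a_i;\mathbf s)\le\epsilon,\qquad v_j\le|R'-u_j|^++\epsilon\quad\text{for all }j\ne i.$$

For fixed $i$ and $j$, a prescribed joint type of $(\mathbf a_i,\mathbf a_j,\mathbf s,\mathbf y)$ occurs with probability at most $2^{-nw_j}$. Combine this with part 1 of Lemma 3 and the usual bound for conditional types. Outside an event of probability $\mathrm{poly}(n)2^{-n\epsilon}$,

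$$w_j\le|R'-u_j-v_j|^++2\epsilon\quad\text{for all }j\neq i,\qquad\delta:=D(P_{\mathbf a_i\mathbf s\mathbf y}\|P_{\mathbf a_i\mathbf s}\times W)\le\epsilon.$$

Assume all these inequalities. The joint type of $(\mathbf a_i,\mathbf y)$ is then close to $\pi\times W_{P_{\mathbf s}}$, so $i\in\mathcal L(\mathbf y)$ for small $\epsilon$ and large $n$. Also,

$$v_j+w_j\le\max\{v_j,R'-u_j\}+2\epsilon\le|R'-u_j|^++3\epsilon.$$

If $j\in\mathcal L(\mathbf y)\setminus\{i\}$, then $u_j+v_j+w_j\ge\hat I(\mathbf a_j;\mathbf y)>R'+3\epsilon$. This forces $u_j>R'$, and hence $v_j+w_j\le3\epsilon$.

The divergence in (16) equals $\hat I(\mathbf a_i;\mathbf s)+v_j+w_j+\delta\le5\epsilon$, so $i$ is accepted. For large $n$, the exceptional events have total probability at most $2^{-n\epsilon/3}$. ∎
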